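# Passive time courses determine knockout effects despite hidden confounding and delays, under a kinetic condition on the measured genes

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Gene networks are inferred from time courses mainly to predict what perturbations will do. Unmeasured regulators, time delays and long sampling gaps all stand between a fitted network and such predictions.

**Results:** We study genes that jump between finitely many levels in continuous time, at rates bounded above and away from zero. We assume that each transition rate of a measured gene is a function, possibly unknown, of its product with the reverse rate. This holds when degradation is unregulated, and for almost every finite rate table. If, in addition, brief pulses have small effects, then the law of continuously recorded passive time courses determines the outcome of forcing any set of measured genes. Fixed delays are allowed, and the hidden part of the system may be non-Markovian and in feedback with the measured part. Without the kinetic condition the statement is false.

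For sparse finite-state Markov networks that satisfy quantitative versions of these assumptions, O(log n) noisy snapshots of one trajectory of n genes predict all experiments of bounded size and duration. The gaps are random and may lie in any fixed interval. If delays arise from bounded chains of copying steps, effects have a margin, and there are no other short hidden routes between measured genes, then all regulators and their shortest delay orders are found in O(n² log n) time.

**Conclusions:** A condition on the kinetics of the measured genes can replace the assumption that nothing is hidden. The guarantees concern single-cell time courses, and their constants are very large.

## Background

Dynamic Bayesian networks (DBNs) are a standard tool for reconstructing gene regulation. Building on Dojer [1], Vinh et al. [2] gave an algorithm, GlobalMIT⁺, that finds the best-scoring DBN of order d on n genes with k levels. From N observations it examines about (nd)^{log_k N} parent sets per gene in the worst case.

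Their cyanobacterial study shows what remains open once the score has been optimized. Only 733 genes enter the analysis, no protein is measured, and a light cycle drives the whole system. Samples are four hours apart, whereas the regulatory delays they cite last tens of minutes. An optimal edge may therefore reflect a hidden common cause, and its lag may be an artifact of sampling. We ask whether passive time courses can determine the effects of interventions at all in the presence of such obstacles.

Existing answers restrict the hidden part of the system or require additional measurements. Sokol and Hansen [3] identify interventions in stochastic differential equations whose coordinates are all observed. Røysland et al. [4] allow hidden processes that satisfy a graphical criterion. Pennig et al. [5] use an instrument and additive confounding, and Wendland et al. [6] require an observable latent state. Geiger et al. [7] treat linear non-Gaussian autoregressions, and Joly-Smith et al. [8] use an engineered reporter. For subsampled series, Liu et al. [9] identify the graph under faithfulness when every variable is measured. On the algorithmic side, Gaitonde, Moitra and Mossel [10,11] learn Markov random fields in near-quadratic time from a complete record of reversible dynamics with no hidden sites.

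This paper makes three contributions, under the assumptions summarized above and stated in full below:

1. We identify interventions on measured genes with no instrument, no graphical restriction on confounding, and no finite-dimensional model of the hidden system (Theorem 1).
2. For sparse Markov networks, we estimate all bounded experiments from O(log n) widely spaced snapshots, whatever the number of hidden species (Theorem 2).
3. When delays are produced by copying chains, we recover regulators and delays in near-quadratic time, even if the delays are much shorter than the sampling gap (Theorem 3).

The starting point is that a brief excursion of a gene, from one level to another and back, has likelihood proportional to the product of two rates. Statistics of such cycles, and their repetition to produce a square, are due to [10,11], where they serve as edge tests. We use them to recover the conditional law of the hidden rates, which permits inverse probability weighting although the weights are never observed. The general idea that repeated treatments reveal a confounder appears in [12]. We also draw on random sampling to avoid aliasing [13,14], on polynomial estimation of a generator from its semigroup [15], and on the linear chain model of delay [16].

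## Methods

### Preliminaries

There are $n\ge2$ measured genes, each with $k\ge2$ levels. A known connected graph on the levels specifies which are *adjacent*, written $u\sim v$. When gene $j$ is at level $u$, it moves to each $v\sim u$ at a rate $q_j^{uv}$, and it makes no other moves. These rates vary with the rest of the system and are defined whatever the current level of $j$. The *round-trip product* is

$$\pi_j^{uv}=q_j^{uv}q_j^{vu}.$$

**The general model.** A random element $\omega$ of an arbitrary probability space carries the initial state $X(0)$, any prehistory, and the noise that drives the unmeasured components.

Each gene $j$ has a finite list of pairs $(l,\tau)\ne(j,0)$, where $l$ is a measured gene and $\tau\ge0$ is a fixed lag. For a piecewise constant path $x$ on $[0,T]$, the *reading* $r_j(t,x)$ is the vector of left limits $x_l((t-\tau)-)$ over this list. An entry is blank if $t\le\tau$. Given $\omega$, the measured genes jump at rates

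$$q_j^{uv}(t)=F_j^{uv}\big(t,\omega,x,r_j(t,x)\big),$$

where $F_j^{uv}$ is measurable and depends on $x$ only through its restriction to $[0,t)$. Since $F$ sees both $\omega$ and the past path, it can describe hidden components that respond to the measured genes.

To *force* a set $U$ of genes along a piecewise constant path $\xi$ is to replace their path by $\xi$. The law of $\omega$ and the rate functions of the other genes are unchanged. A knockout holds a gene at its lowest level.

### Proposed approach

**Assumption 1.** (*positivity*) For some $\rho>0$, we have $\rho\le q_j^{uv}\le1$ for all measured $j$ and all $u\sim v$.

The upper bound fixes the unit of time. The lower bound says that expression is noisy.

**Assumption 2.** (*kinetic link*) For every measured $j$ and $u\sim v$, there is a Borel function $\phi_j^{uv}$ such that $q_j^{uv}=\phi_j^{uv}(\pi_j^{uv})$ at all times and in all circumstances.

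The links need not be known. If one direction has a constant rate $\beta$, as with unregulated degradation, then the other rate is $\pi/\beta$ and the assumption holds for any regulatory logic. If the rates are read from a finite table, the assumption holds whenever different rows have different products. This is true of Lebesgue-almost every table, even when hidden factors regulate both directions.

**Assumption 3.** (*brief pulses have small effects*) Fix a reading $r$. If $t'\to t$ and the total time during which $x'\ne x$ tends to zero, then $F_j^{uv}(t',\omega,x',r)\to F_j^{uv}(t,\omega,x,r)$ in probability.

This allows continuous external forcing, distributed delays, and hidden concentrations that depend continuously on their inputs. It also allows any finite network of hidden species driven by their own Poisson clocks, because a clock is unlikely to ring during a brief pulse. It excludes hidden regulators that jump at the same instant as a measured gene.

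**Theorem 1.** *Consider two general models on the same measured genes, both satisfying Assumptions 1–3. Their hidden spaces, lags, rates and links may differ. Suppose the passive path $(X(t))_{0\le t\le T}$ has the same law in both. Then, for every $U$ and $\xi$, the path of the remaining genes when $U$ is forced along $\xi$ has the same law in both.*

*Proof.* Primes denote the second model. Consider a path $x$ whose jumps each move one gene to an adjacent level. Evaluate the rates along $x$ and put

$$\ell_j(x,t)=\prod_{\substack{j\text{ jumps }u\to v\\ \text{at }s\in(0,t)}}q_j^{uv}(s)\ \cdot\ \exp\Big(-\int_0^t\sum_{v\sim x_j(s)}q_j^{x_j(s),v}(s)\,ds\Big),$$

$$\nu_{x,t}(d\omega)=\mathbf 1\{X(0)=x(0)\}\prod_{j=1}^n\ell_j(x,t)\ \mathbb P(d\omega).$$

By the usual likelihood formula for jump processes, the total mass $f_t(x)$ of $\nu_{x,t}$ is the density of the passive path on $[0,t]$. The reference measure is counting measure on state sequences times Lebesgue measure on jump times.

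Call a finite set of times *generic* if no two of them differ by a positive lag of either model. Call a path generic if its jump times, together with 0, form a generic set.

For a generic path, a small shift of the jump times leaves the readings at the jumps unchanged. It changes the other readings only during a short total time. By Assumption 3 and bounded convergence, $f_t$ and $f'_t$ are continuous at generic paths. They agree almost everywhere, so they agree at every generic path.

*Step 1: the law of the round-trip products.* Fix a generic $x$. Take distinct new times $t_1,\dots,t_m\in(0,t)$ that keep the set of times generic. For each $a$, choose a gene $j_a$ and a level $v_a$ adjacent to $u_a=x_{j_a}(t_a-)$. Let $x^w$ be $x$ with gene $j_a$ moved to $v_a$ during $[t_a,t_a+w)$, for each $a$.

For small $w$ this path is generic, and the readings at the old jumps are unchanged. At both new jumps of pulse $a$, gene $j_a$ has the reading $r_{j_a}(t_a,x)$, because $(j_a,0)$ is not in its list. Assumption 3 therefore gives

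$$\lim_{w\to0}f_t(x^w)=\int\prod_{a=1}^m\pi_{j_a}^{u_av_a}(t_a)\,d\nu_{x,t}.\tag{1}$$

The right side is thus the same in both models.

Along $x$, the rates are left-continuous in probability. Approaching from the left through generic tuples extends the equality to all $t_1,\dots,t_m\in(0,t]$, with repetitions allowed. A finite measure on a bounded box is determined by its moments. Hence every finite family of the variables $\pi_j^{x_j(s-),v}(s)$, $s\le t$, has the same joint distribution under $\nu_{x,t}$ and $\nu'_{x,t}$.

*Step 2: the law of the rates.* Fix $s\in(0,T]$, a gene $j$, $u=x_j(s-)$ and $v\sim u$. Insert $m$ pulses of $j$ at generic times $t_1<\dots<t_m$ just before $s$. Then let $j$ jump to $v$ at a generic time $t_{m+1}\in(t_m,s)$, and end the observation at $t_{m+1}+w$.

Let $w\to0$, and then let all $t_a$ increase to $s$. As in (1), the density tends to

$$\int q_j^{uv}(s)\,\pi_j^{uv}(s)^m\,d\nu_{x,s}=\int\phi_j^{uv}(y)\,y^m\,\lambda(dy).$$

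Here $\lambda$ is the distribution of $\pi_j^{uv}(s)$ under $\nu_{x,s}$, which is common to both models by Step 1. These integrals agree between the models for every $m\ge0$, so the two links agree $\lambda$-almost everywhere.

The measure $\nu'_{x,T}$ is absolutely continuous with respect to $\nu'_{x,s}$. We may therefore use the first model's link in both models, almost everywhere under $\nu_{x,T}$ and $\nu'_{x,T}$. By Step 1, every finite family of the rates $q_j^{x_j(s-),v}(s)$ has the same joint distribution under these two measures.

*Step 3: removing the likelihood of the forced genes.* The integrand in $\ell_j(x,T)$ is bounded, and is continuous in probability outside finitely many times. Its Riemann sums therefore converge in mean. By Step 2, the variable $\prod_{j\in U}\ell_j(x,T)$ has the same distribution under $\nu_{x,T}$ and $\nu'_{x,T}$. It is bounded away from zero, so

$$\int\prod_{j\in U}\ell_j(x,T)^{-1}\,d\nu_{x,T}=\mathbb E\Big[\mathbf 1\{X(0)=x(0)\}\prod_{j\notin U}\ell_j(x,T)\Big]\tag{2}$$

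is the same in both models.

Now force $U$ along $\xi$. The joint density of the original initial state $b$ and the path $y$ of the other genes, which starts from their levels in $b$, is

$$\mathbb E\Big[\mathbf 1\{X(0)=b\}\prod_{j\notin U}\ell_j\big((\xi,y),T\big)\Big].\tag{3}$$

For almost every $y$, the path $y$ is generic, and none of its jumps coincides with a change of $\xi$ or lies one lag away from one. Replace each change of $\xi$, including the initial change from $b_U$, by a rapid succession of single adjacent moves at generic times. This gives generic paths starting at $b$, to which (2) applies. As the successions become faster, Assumption 3 makes (2) converge to (3). So (3) agrees in both models for almost every $y$. ∎

### Virtual interventions from widely spaced snapshots

Theorem 1 uses arbitrarily short excursions. We next show that in a sparse Markov network, their statistics can be estimated without ever sampling quickly.

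**The network model** is a continuous time Bayesian network [17]. It has a finite set of species with $k$ levels each, of which $n$ are the measured genes. Species $\alpha$ has a parent set $\mathrm{Pa}(\alpha)$ not containing $\alpha$, and its rates $q_\alpha^{uv}$ are functions of its parents' levels. The generator is $L=\sum_\alpha L_\alpha$, where

$$L_\alpha g(x)=\sum_{v\ne x_\alpha}q_\alpha^{x_\alpha v}(x)\,\big[g(x^{\alpha\to v})-g(x)\big].$$

From here on, $x$ is a state of all species, and $x^{\alpha\to v}$ is that state with $\alpha$ set to $v$.

A *relay* is a hidden species with one parent, its *source*, whose level it copies at a constant rate $\kappa_\alpha$. Chains of relays produce delays, in the way that the time slices of a high-order DBN do.

**Assumption 4.** (*sparse network*)

- Every species has at most $p$ parents, and every rate is at most 1.
- Every species other than a relay moves to each adjacent level at rate at least $\rho$.
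- Every relay has $\kappa_\alpha\ge\rho$. Following its sources leads to a non-relay, its *root*, in at most $d$ steps. The number of steps is its *depth*.
- The measured genes satisfy Assumption 2 with $\Gamma$-Lipschitz links.

Out-degrees, feedback loops and the number of hidden species are unrestricted. With unregulated degradation one may take $\Gamma=1/\rho$.

The data are $N$ snapshots of the measured genes along one trajectory with an arbitrary start. The gaps are recorded, are independent of each other and of the process, and are uniform on $[\Delta,\Delta']$, where $0<\Delta<\Delta'$. Each recorded level passes independently through a known invertible confusion matrix.

A *constant* may depend on $k,p,d,\rho,\Gamma,\Delta,\Delta'$ and this matrix, all of which are known, and on any further parameters named. It never depends on $n$ or on the number of hidden species. Throughout, $\eta\in(0,1/2)$ is a failure probability and $\|\cdot\|$ is the supremum norm.

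Let $\mu$ be the empirical distribution of the true full state, hidden species included, over the $N$ sampling times. For an operator $W$, write $\langle W\rangle=\mu(W\mathbf 1)$. For measured genes $j$ and sets $U$ of measured genes, define

$$E_j^ug=\mathbf 1\{x_j=u\}\,g,\qquad R_j^ug(x)=g(x^{j\to u}),\qquad Q_j^{uv}g=q_j^{uv}g,\qquad L_{-U}=L-\sum_{j\in U}L_j .$$

An *experiment of size $m$* is a product $W$ of at most $m$ factors, read in time from left to right. Each factor is one of the following:

- $R_j^u$, which sets gene $j$ to level $u$;
- $e^{tL_{-U}}$ with $0\le t\le m$ and $|U|\le m$, which runs the system for time $t$ with $U$ held fixed;
- $E_j^u$, which checks that gene $j$ is at level $u$.

Then $\langle W\rangle$ is the probability that all checks succeed when the experiment starts from the cell's state at a uniformly chosen sampling time.

**Theorem 2.** *Under Assumption 4, for every $m$ and $\varepsilon>0$ there is a constant $C$ with the following property. If $N\ge C\log(n/\eta)$, then with probability at least $1-\eta$, the values $\langle W\rangle$ of all experiments of size $m$ are estimated within $\varepsilon$. After preprocessing in time $CnN$, each estimate takes time $CN$.*

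The proof needs three lemmas and a proposition. Call a function $g$ *$(s,B)$-local* if it depends on at most $s$ species and $\|g\|\le B$.

**Lemma 1.** *If $g$ is $(s,B)$-local, then $L_{-U}g$ is $((p+1)s,\,2ksB)$-local. Moreover, $\|L_{-U}^{\,a}g\|\le BK^aa!$ for all $a$, where $K=2k(s+p)$.*

*Proof.* The operator $L_\alpha$ annihilates functions that do not depend on $\alpha$. Otherwise it adds at most $p$ arguments and multiplies the norm by at most $2k$. The expansion of $L_{-U}^{\,a}g$ thus has at most $\prod_{l<a}(s+lp)\le(s+p)^aa!$ nonzero terms. ∎

**Lemma 2.** *Fix $s,B,m,\varepsilon$, and let $S$ be a random gap. One can construct a bounded function $\psi$, and polynomials $P_t$ for $0\le t\le m$ with uniformly bounded degrees and coefficients, such that*

$$\big\|\mathbb E[\psi(S)e^{SL}g]-Lg\big\|\le\varepsilon,\qquad \big\|e^{tL_{-U}}g-P_t(L_{-U})g\big\|\le\varepsilon$$

*for every network satisfying Assumption 4, every $U$ and every $(s,B)$-local $g$.*

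*Proof.* Put $h(t)=e^{tL_{-U}}g(x)$. Markov semigroups are contractions, so Lemma 1 gives $|h^{(a)}(t)|\le BK^aa!$ for all $t\ge0$. If $t,\,t+\sigma\ge0$ and $|\sigma|\le1/(2K)$, Taylor's theorem gives

$$\Big|h^{(a)}(t+\sigma)-\sum_{l<M}\frac{\sigma^l}{l!}h^{(a+l)}(t)\Big|\le BK^a\,2^{-M}\frac{(a+M)!}{M!},$$

which tends to zero as $M\to\infty$.

Take finitely many such steps, choosing the accuracy of each after the coefficients of the earlier ones are fixed. Any derivative at one time is then approximated, uniformly in $h$, by a fixed finite combination of derivatives at any other time. Expressing $h(t)$ through derivatives at 0, in $\lceil2Km\rceil$ equal steps, gives $P_t$.

For $\psi$, take $U=\emptyset$ and express $h'(0)$ through derivatives at the midpoint $t^*$ of $[\Delta,\Delta']$. Let $\chi$ be a smooth probability density supported within a small distance $\theta$ of $t^*$. Then $h^{(a)}(t^*)$ is within $\theta BK^{a+1}(a+1)!$ of

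$$\int\chi\,h^{(a)}=(-1)^a\int\chi^{(a)}h.$$

For small enough $\theta$, a finite combination of the $\chi^{(a)}$ serves as $\psi$. ∎

A *word* is a product of operators $L$, $E_j^u$, $R_j^u$ and $Q_j^{uv}$. It is *passive* if it uses only $L$ and the $E_j^u$.

**Lemma 3.** *There is a constant $c>0$ such that, for every $m$ and $\varepsilon$, there is a constant $C$ with the following property. If $N\ge C\log(n/\eta)$, then with probability at least $1-\eta$:*

*(a) $\langle W\rangle$ is estimated within $\varepsilon$, in time $CN$, for every passive word $W$ of length at most $m$;*

*(b) for every measured $j$, every configuration of $\{j\}\cup\mathrm{Pa}(j)$ has $\mu$-mass at least $c$.*

*Proof.* (a) Write $W=A_0LA_1\cdots LA_b$, where each $A_l$ is a possibly empty product of indicators. Working from left to right, replace the $l$-th factor $L$ by $\mathbb E[\psi_l(S)e^{SL}]$. At that moment, the function on its right is local with known bounds. The operator on its left has norm at most $\prod_{l'<l}\|\psi_{l'}\|$. Lemma 2 therefore lets us keep the total change in $W\mathbf 1$ below $\varepsilon/3$.

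Merge repeated indicators of the same gene within each $A_l$. Inverting the confusion matrix then gives a bounded function $\hat A_l$ of a noisy snapshot whose conditional mean is $A_l$. Let $Y_a$ be snapshot $a$ and $S_a$ the gap before it, and set

$$\Phi_a=\hat A_0(Y_a)\prod_{l=1}^b\psi_l(S_{a+l})\,\hat A_l(Y_{a+l}).$$

Condition on the true states and gaps up to snapshot $a$, and on the noise before it. The mean of $\Phi_a$ is then the modified $W\mathbf 1$, evaluated at the true state at snapshot $a$.

Along each residue class of $a$ modulo $b+1$, the deviations from these means are bounded martingale differences. Apply Azuma's inequality, with a union bound over the at most $(kn+2)^m$ passive words. The average of the $\Phi_a$ is then within $\varepsilon/3$ of the average of their conditional means, except with probability $\eta/2$. Omitting the last $b$ starting points costs $O(1/N)$, which is below $\varepsilon/3$ for large $C$.

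(b) Let $A=\{j\}\cup\mathrm{Pa}(j)$. Form $\bar A$ by adding the source chains from the relays in $A$ back to their roots, so that $|\bar A|\le(p+1)(d+1)$.

Any configuration of $A$ can be reached from any state by a bounded number of moves in $\bar A$. Treat the relays of $A$ in order of decreasing depth. For each one, walk its root to the desired level and copy that level down the chain. This does not disturb the relays already treated. Finally, walk the non-relays of $A$ to their levels. Each move has rate at least $\rho$, whatever happens outside $\bar A$.

Give each pair of a species and a destination level a rate-one Poisson clock, and accept a proposed move with probability equal to its rate. Consider the event that, during one gap, the clocks of $\bar A$ ring exactly for a prescribed sequence of $a$ such moves, and all are accepted. It has probability at least $e^{-k|\bar A|\Delta'}(\rho\Delta)^a/a!$.

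Let $4c$ be the minimum of these bounds. Each configuration then occurs at each snapshot after the first with conditional probability at least $4c$. Azuma's inequality and a union bound over at most $nk^{p+1}$ configurations finish the proof. ∎

The next proposition turns passive statistics into interventions.

**Proposition 1.** *Lemma 3 remains true with all words in place of passive words, after preprocessing in time $CnN$.*

*Proof.* Fix a measured gene $j$ and levels $u\sim v$, and drop the subscript $j$. Only one species moves at a time, so

$$J^{uv}:=E^uLE^v=E^uQ^{uv}R^v,\qquad \Pi:=J^{uv}J^{vu}=\text{multiplication by }\mathbf 1\{x_j=u\}\,\pi^{uv}.\tag{4}$$

Both are passive words. Thus $E^uP(\Pi)$ is a combination of passive words for every polynomial $P$, although $\pi^{uv}$ may depend on hidden species.

*Learning the link.* Fix $\theta\in(0,1)$. Choose a finite set $\mathcal P$ of polynomials mapping $[0,1]$ into $[\rho,1]$, such that every $\Gamma$-Lipschitz map between these intervals is within $\theta$ of a member. Bernstein polynomials of high degree with coefficients on a fine grid will do. The link, restricted to the values of $\pi^{uv}$, extends to such a map.

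For $P\in\mathcal P$,

$$\mu\big(\mathbf 1\{x_j=u\}(P(\pi^{uv})-q^{uv})^2\big)=\langle E^uP(\Pi)^2\rangle-2\langle P(\Pi)J^{uv}\rangle+\text{a term independent of }P.$$

By Lemma 3(a), we can estimate the part that depends on $P$ within $\theta^2$. Let $\hat P$ minimize the estimate. For $\hat P$, the left side is at most $3\theta^2$, so Lemma 3(b) gives

$$\|\hat P(\pi^{uv})-q^{uv}\|\le\theta\sqrt{3/c}.$$

*Dividing by the rate.* Put $\tilde P=\sum_{l<M}(1-\hat P)^l$, with $M$ chosen so that $(1-\rho)^M\le\theta$. On $[0,1]$ we have $0<\tilde P\le1/\rho$ and $|\tilde P\hat P-1|\le\theta$. By (4), in operator norm,

$$E^u\hat P(\Pi)=E^uQ^{uv}+O(\theta),\qquad \tilde P(\Pi)J^{uv}=E^uR^v+O(\theta).$$

For arbitrary levels $u\ne w$, the operator $E^uR^w$ is the product of such adjacent steps along a path from $u$ to $w$, and $E^uR^u=E^u$. Furthermore,

$$R^w=\sum_uE^uR^w,\qquad Q^{uv}=\sum_w(E^wR^u)(E^uQ^{uv})(E^uR^w).$$

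So every $R^w$ and $Q^{uv}$ has a surrogate that is a combination of passive words and is accurate to $O(\theta)$.

*Substituting into a word.* Whatever the degrees of the polynomials, a surrogate adds only $j$ and $\mathrm{Pa}(j)$ to the arguments of a function. Replace the factors of a word $W$ by their surrogates, one at a time. Each replacement creates an error function of norm $O(\theta)$ that depends on a bounded number of species. By Lemma 1, the factors on its left enlarge it by a constant independent of $\theta$. Choose $\theta$ so that the total error in $W\mathbf 1$ is at most $\varepsilon/2$.

Since $\mathcal P$ is finite, the resulting passive words have bounded lengths and coefficients. Apply Lemma 3 once, with a length and accuracy sufficient for these words and for learning the links. Its conclusion covers all passive words of that length simultaneously, so choosing $\hat P$ from the same data causes no difficulty. The preprocessing learns at most $nk^2$ links. ∎

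*Proof of Theorem 2.* Replace the exponentials in an experiment by the polynomials of Lemma 2, from right to left. Each exponential then acts on a local function with known bounds, and the factors to its left are contractions. The total error can therefore be kept below $\varepsilon/2$. Finally,

$$L_j=\sum_u\sum_{v\sim u}E_j^uQ_j^{uv}(R_j^v-I),\tag{5}$$

so the result is a bounded combination of words of bounded length. Proposition 1 estimates it within $\varepsilon/2$. ∎

### Recovering regulators and their delays

For measured genes $i$ and $j$, say that $j$ *regulates* $i$ if $\mathrm{Pa}(i)$ contains $j$ or a relay with root $j$. Give $j$ itself depth 0. The *order* $\delta_{ij}$ is the least depth of such a parent. Delayed self-regulation is allowed.

**Assumption 5.** (*distinguishable interactions*)

- (a) If $j$ regulates $i$, exactly one parent $z_{ij}$ attains the depth $\delta_{ij}$.
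- (b) In at least one configuration, changing $z_{ij}$ alone changes some rate of $i$ by at least a known $\gamma>0$.
- (c) If a parent of a measured gene can be reached from a measured gene by a directed path of at most $d$ edges, then it is a measured gene or a relay rooted at one.

Part (a) is implied by the one-lag-per-regulator restriction in [2]. Part (b) permits interactions such as exclusive-or, which may have no average effect. Part (c) permits hidden confounders upstream of the measured genes, but excludes short hidden routes that could be mistaken for delay chains.

Write $\kappa_{ij}$ for the product of the copying rates on the chain from $j$ to $z_{ij}$, with $\kappa_{ij}=1$ at order 0. If $\delta=\delta_{ij}\ge1$ and the relays on this chain share one rate, the delay has an Erlang distribution with mean $\delta\,\kappa_{ij}^{-1/\delta}$.

**Lemma 4.** *Fix $i$ and $0\le\delta\le d$. Let $U$ be the set of regulators of $i$ of order less than $\delta$, and let $j\notin U$ be measured. Put*

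$$G=(R_j^u-R_j^v)\,L_{-U}^{\,\delta}.$$

*Let $g$ be a function of the levels of $\mathrm{Pa}(i)$. Then $Gg=0$ unless $j$ regulates $i$ at order $\delta$. In that case, with $z=z_{ij}$,*

$$Gg(x)=\kappa_{ij}\,\big[g(x^{z\to u})-g(x^{z\to v})\big].$$

*Proof.* The case $\delta=0$ is immediate. Otherwise expand $L_{-U}^{\,\delta}g$ into terms $L_{\alpha_\delta}\cdots L_{\alpha_1}g$, with every $\alpha_l\notin U$. A factor $L_\alpha$ acts only if $\alpha$ is already an argument, and it introduces only parents of $\alpha$. So a term can depend on $x_j$ only if there is a directed walk

$$j\to\alpha_{l_1}\to\cdots\to\alpha_{l_b},\qquad l_1>\dots>l_b,\quad 0\le b\le\delta,$$

ending in $\mathrm{Pa}(i)$. This walk avoids $U$.

By Assumption 5(c), its endpoint is a measured gene $j'$ or a relay with a measured root $j'$. A relay has only one parent, so $j'$ lies on the walk in either case. Hence $j'\notin U$, and

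$$\delta\le\delta_{ij'}\le\text{depth of the endpoint}\le b\le\delta.$$

Equality holds throughout. Therefore $j'=j$, the endpoint is $z$, and the walk is its relay chain. At most one term survives: the one with $\alpha_1=z$ and with each $\alpha_{l+1}$ the source of $\alpha_l$.

Put $\alpha_{\delta+1}=j$, and let $g_l$ be $g$ with its argument $x_z$ replaced by $x_{\alpha_l}$. None of $\alpha_2,\dots,\alpha_{\delta+1}$ is a parent of $i$, because each is shallower than $z$. Thus $g_l$ does not depend on $\alpha_{l+1}$, and $L_{\alpha_l}g_l=\kappa_{\alpha_l}(g_{l+1}-g_l)$. By induction, the surviving term equals $\kappa_{ij}(g_{\delta+1}-g_\delta)$. Applying $R_j^u-R_j^v$ gives the formula. ∎

The function $Gg$ again depends only on $\mathrm{Pa}(i)$, and not on $z$. It therefore passes through a second application of $G$ as a constant factor. For any rate $q$ of gene $i$, with multiplication operator $Q$, we obtain

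$$GQ^{a_1}\,GQ^{a_2}\cdots GQ^{a_b}\mathbf 1=\prod_{l=1}^bG(q^{a_l}).\tag{6}$$

Define

$$\mathrm{Score}(j,i,\delta,U)=\sum\langle GQ\,GQ\rangle,\qquad s_0=c\,\rho^{2d}\gamma^2,$$

where the sum runs over all rates of $i$ and all pairs of levels $u<v$.

**Theorem 3.** *Under Assumptions 4 and 5, for every $\varepsilon>0$ there is a constant $C$, depending also on $\gamma$, with the following property. From $N=\lceil C\log(n/\eta)\rceil$ snapshots, with probability at least $1-\eta$, Algorithm 1 returns every regulator and its order exactly, and every $\kappa_{ij}$ within $\varepsilon$. It takes $O(n^2\log(n/\eta))$ time.*

**Algorithm 1** (regulators and delays by virtual intervention)

1. Learn the links as in Proposition 1.
2. For each measured gene $i$, set $U=\emptyset$, and for $\delta=0,\dots,d$:
   - Let $A$ be the set of $j\notin U$ whose estimated $\mathrm{Score}(j,i,\delta,U)$ exceeds $s_0/2$.
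   - Report each $j\in A$ as a regulator of order $\delta$, and estimate $\kappa_{ij}$ by (7) below.
   - Replace $U$ by $U\cup A$. Abort if $|U|>p$.

*Proof.* By (5), every score with $|U|\le p$ is a bounded combination of words of bounded length. Proposition 1 estimates all these scores within $s_0/4$.

Suppose $U$ is correct when stage $\delta$ begins. By (6), the score equals $\sum\mu\big((Gq)^2\big)$. By Lemma 4, it vanishes unless $j$ regulates $i$ at order $\delta$. If $j$ does so, Assumption 5(b) supplies a rate, a pair of levels and a parent configuration for which $|Gq|\ge\rho^d\gamma$. That configuration has mass at least $c$, so the score is at least $s_0$. Induction on $\delta$ shows that all regulators and orders are correct.

For the copying rates, write $y=q(x^{z\to u})$, $y'=q(x^{z\to v})$ and $\kappa=\kappa_{ij}$. Then $G(q^a)=\kappa(y^a-y'^a)$, and expanding gives

$$(Gq)^4=\kappa^4(y-y')^4,\qquad 4\,G(q)\,G(q^3)-3\,G(q^2)^2=\kappa^2(y-y')^4.$$

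By (6),

$$\kappa_{ij}^2=\frac{\sum\langle(GQ)^4\rangle}{\sum\langle4\,GQ\,GQ^3-3\,GQ^2\,GQ^2\rangle}.\tag{7}$$

The denominator is at least $c\rho^{2d}\gamma^4$, so Proposition 1 gives any fixed accuracy.

There are at most $(d+1)n^2$ scores, and each takes $O(N)$ operations. ∎

### Complexity analysis

Running times count arithmetic operations and evaluations of the fixed weights $\psi$. The exponent of $n$ in Theorem 3 does not depend on the in-degree, the delay order or the sampling gap. This does not speed up GlobalMIT⁺, which optimizes a score on arbitrary data. Algorithm 1 recovers the network that generated the data, and it never enumerates parent sets.

The logarithmic sample size is optimal in order. Consider networks in which each gene has one parent, chosen uniformly from the others. There are $(n-1)^n$ of them. Given the sampling times, the data take at most $k^{nN}$ values, so any method succeeds with probability at most $k^{nN}/(n-1)^n$. Success with probability $1/2$ therefore requires $N\ge\log_k(n-1)-o(1)$.

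## Results and discussion

### The kinetic condition cannot be dropped

**Proposition 2.** *There are two models satisfying Assumptions 1 and 3 that have the same passive law and different responses to forcing.*

*Proof.* Use the levels $\pm1$. In the first model, two genes start uniformly and flip independently at rate $1/2$.

In the second, a hidden species $H$ flips at rate 1. Put $s=X_1X_2H$. Each gene flips at rate $1/4$ when $s=1$, and at rate 1 when $s=-1$. Initially $(X_1,X_2)$ is uniform, and independently $s=1$ with probability $2/3$.

Given the observed path, the unnormalized row vector of weights for $s=1$ and $s=-1$ evolves between gene flips by $e^{tM}$. At a flip of either gene it is multiplied by $J$. Here

$$M=\begin{pmatrix}-3/2&1\\1&-3\end{pmatrix},\qquad J=\begin{pmatrix}0&1/4\\1&0\end{pmatrix}.$$

We have $(2,1)M=-(2,1)$ and $(2,1)J=\tfrac12(2,1)$. A path with $a$ flips therefore has density $\tfrac14\,2^{-a}e^{-T}$, exactly as in the first model.

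Now force $X_1=1$. In the first model, $X_2$ still flips at rate $1/2$. In the second, $s$ becomes uniform, so the initial flip rate of $X_2$ is $(1/4+1)/2=5/8$. ∎

In the second model the round-trip product is constant while the rates vary, so Assumption 2 fails. The first model satisfies it. The assumption therefore cannot be verified from passive data alone. It must come from knowledge of the kinetics, or from the view that such exact coincidences are exceptional.

### Scope and limitations

The results use fluctuations within one cell followed over time. They do not apply to bulk averages, including the microarray data in [2].

Theorem 1 allows fixed delays and general hidden dynamics, but it needs the law of continuous records and gives no sample bound. Theorems 2 and 3 allow long gaps and need neither stationarity nor mixing, but they assume a sparse Markov network and random gaps. We do not claim that fixed delays can be recovered from widely spaced snapshots. Theorem 3 reports only the shortest delay of each regulator.

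The repeated extrapolation in Lemma 3 makes the constants extremely large. The bounds establish how the cost scales with the number of genes, and they do not give a practical procedure for a few dozen samples. No numerical experiments were carried out.

## Conclusion

When round-trip products determine the rates of the measured genes, and brief pulses have small effects, the passive law determines the effect of forcing those genes despite hidden confounding, feedback and delay. The hidden system never has to be reconstructed. In sparse Markov networks, bounded experiments can be predicted from logarithmically many widely spaced snapshots. With relay delays and distinguishable interactions, regulators and delay orders follow in near-quadratic time. The main open problem is to reduce the constants far enough for use with live-cell imaging data.
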